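# Noninteracting fermions in double-well potentials: the zero-temperature hole probability of the inverted parabola kernel is differentially transcendental

Claude

*Autonomous unpublished manuscript*

## Abstract

The merging of two Fermi gases at the top of a barrier is described by the inverted parabola kernel of Smith, Dean, Le Doussal, Majumdar and Schehr. They asked whether its Fredholm determinant obeys a nonlinear differential equation, and whether it is related to random matrices. We answer both questions for an interval $[-s,s]$ centered on the barrier. At zero temperature, and for every Fermi energy, the hole probability satisfies no algebraic ordinary differential equation in $s$, of any order. The obstruction is the infinite set of resonances of the barrier. At positive temperature, such an equation exists for all chemical potentials if and only if $k_BT$ is a rational multiple of $\hbar\nu/2\pi$, where $\nu$ is the barrier frequency. At zero temperature we also obtain the large-$s$ asymptotics, including the constant, and partial differential equations in $s$ and the Fermi energy. Finally, we realize the counting statistics as a limit of eigenvalue statistics of Meixner–Pollaczek random matrices.

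## I. Introduction

Trapped noninteracting fermions form a determinantal point process, whose local limits fall into universality classes [2]. In one dimension, the bulk, a smooth edge and a hard edge give the sine, Airy and Bessel kernels of random matrix theory. In each case the probability that an interval is empty is governed by a Painlevé equation [3,4]. Closed systems of differential equations also exist for the Pearcey kernel, which describes the merging of two bands of eigenvalues [5].

Smith, Dean, Le Doussal, Majumdar and Schehr [1] found a new class when the Fermi energy reaches the local maximum of a double well. They computed its kernel, the *inverted parabola* (IP) kernel, and the variance of the number of particles in a centered interval. They left open whether the hole probability satisfies an analogue of the Painlevé equations, and whether the kernel has a random matrix interpretation.

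We show that at zero temperature there is no such analogue. The hole probability cannot be obtained from any finite system of algebraic ordinary differential equations. The proof rests on an exact formula whose large-$s$ expansion has an exponentially small Stokes jump for each resonance of the barrier. An equation of finite order allows only finitely many independent jumps of this kind.

Heating the gas can restore an equation of finite order. The barrier has its own temperature, $k_BT=\hbar\nu/2\pi$, at which its reflection probability is a Fermi factor. At rational multiples of this temperature the counting statistics are governed by periodic dressing chains, which are higher Painlevé systems. At any other temperature they satisfy no algebraic equation, except possibly for countably many chemical potentials.

Several ingredients come from earlier work. Dyson [6] used the Gelfand–Levitan and Marchenko equations to expand the sine kernel determinant, and our exact formula follows his idea. Related asymptotics and identities for Bessel operators are in [7,8]. Partial differential equations for deformed sine and Bessel determinants are in [9,10], and the resurgence of Bessel determinants is studied in [11]. The principle that an algebraic equation admits only finitely many independent exponentials goes back to Ostrowski and Écalle [12]. At positive temperature we use dressing [15,16] and a theorem of Hurwitz on Taylor coefficients [13], which was recently applied to persistence probabilities in [14]. The random matrix limit exchanges position and energy, in the spirit of the dualities in [17].

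Section II states the results. Section III gives the general framework, the partial differential equations and the random matrix limit. Section IV treats the hole probability at zero temperature, and Section V the dependence on temperature. Two longer proofs are in the Appendices.

## II. The model, the setup, and the results

Consider the barrier $V_0-\frac12m\nu^2r^2$. We measure energies from $V_0$ in units of $\hbar\nu$, and lengths in units of $(\hbar/2m\nu)^{1/2}$. Then
$$H=-\partial_x^2-\tfrac14x^2,\qquad f(E)=\frac1{1+e^{\beta(E-\mu)}},\qquad \beta=\frac{\hbar\nu}{k_BT}\in(0,\infty].$$
At $\beta=\infty$, $f$ is the indicator function of $E<\mu$. In the notation of [1], $x=2^{3/4}X$ and $\mu=\mu_1$.

We label the even sector by $a=\frac12$ and the odd sector by $a=\frac32$. Let $\phi_E(x)=x^{a-1/2}(1+O(x^2))$ be the solution of $H\phi=E\phi$ of that parity. Comparison with a constant potential gives, for complex $x$ and $E$,
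$$|\phi_E(x)|\le\exp\Big(|x|\sqrt{1+|E|+|x|^2/4}\Big).\tag{1}$$
The transform $\hat g(E)=\int_0^\infty g\,\phi_E\,dx$ is unitary from $L^2(\mathbb R_+)$ onto $L^2(\mathbb R,w_a\,dE)$, where [1,18]
$$w_a(E)=\frac{2^{a-2}}{\pi^2}\,e^{\pi E/2}\,\Gamma\Big(\frac{a+iE}2\Big)\Gamma\Big(\frac{a-iE}2\Big).$$
This function has no zeros. Its poles $E=\pm i(a+2j)$, $j\ge0$, are simple; they are the resonances of the barrier and their conjugates. The standard formulas for $\Gamma$ give
$$w_a(E+2i)=\frac{E+ia}{E+2i-ia}\,w_a(E),\qquad \pi^2w_{1/2}(E)\,w_{3/2}(E)=\frac1{1+e^{-2\pi E}},\tag{2}$$
$$w_a(-E)=e^{-\pi E}w_a(E),\qquad \pi w_a(E)=E^{a-1}\big(1+O(E^{-2})\big)\quad\big(E\to\infty,\ |\arg E|\le\tfrac\pi2-\varepsilon\big).\tag{3}$$

The IP kernel is $\frac12(\mathcal K_{1/2}+\mathcal K_{3/2})$, where
$$\mathcal K_a(x,y)=\int_{\mathbb R}f(E)\,\phi_E(x)\phi_E(y)\,w_a(E)\,dE .$$
These kernels are entire in $x$ and $y$, by (1) and (3). The number $N_s$ of fermions in $[-s,s]$ has the generating function
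$$D(s;z)=\big\langle(1-z)^{N_s}\big\rangle=D_{1/2}\,D_{3/2},\qquad D_a=\det(1-z\mathcal K_a)_{L^2(0,s)},$$
which is entire in $s$. The hole probability is $P(s)=D(s;1)$.

An analytic function $y(s)$ is *differentially algebraic* if $Q(s,y,y',\dots,y^{(d)})=0$ for some $d$ and some nonzero complex polynomial $Q$. Equivalently, the field $\mathbb C(y,y',\dots)$ has finite transcendence degree, so $Q$ may be taken independent of $s$. This class is closed under rational operations, differentiation, integration and exponentiation. It contains the solutions of all finite systems of first-order rational differential equations, in particular parabolic cylinder functions and Painlevé transcendents. In what follows, $Q$ may depend on $\beta,\mu,z$ in any way.

**Theorem 1.** *Let $\beta=\infty$. For every $\mu\in\mathbb R$, the hole probability $P(s)$ is not differentially algebraic.*

**Theorem 2.**

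*(i) Let $\beta=\pi p/n$ with $p,n$ positive integers, and put $N=2(p+n)$. For all $\mu\in\mathbb R$ and $z\in\mathbb C$, the functions $D_a$ and $D$ are differentially algebraic in $s$. Locally, $-s^2/4-2\partial_s^2\log D_a=v_1'+v_1^2+\lambda_1$, where the $\lambda_j$ are constants and*
$$v_j'+v_{j+1}'=v_j^2-v_{j+1}^2+\lambda_j-\lambda_{j+1}\quad(1\le j\le N),\qquad v_{N+1}=v_1,\quad\lambda_{N+1}=\lambda_1+2in.\tag{4}$$

*(ii) Let $\beta\in(0,\infty]\setminus\pi\mathbb Q$ and $z\ne0$. Then $D(\cdot\,;z)$ is differentially algebraic for at most countably many $\mu\in\mathbb R$.*

*(iii) For each $\mu\in\mathbb R$, $P$ is differentially algebraic for only countably many $\beta$.*

At $\beta=\pi$ the chain (4) has period four, and reduces to Painlevé V [16].

To state the asymptotics, define
$$\omega_a(\mu)=\frac1\pi\int_0^\infty\log\big[\pi k^{2-2a}\,w_a(\mu+k^2)\big]\,dk .$$

**Theorem 3.** *Let $\beta=\infty$ and fix $\mu\in\mathbb R$. As $s\to\infty$,*
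$$P(s)=\frac{C(\mu)}{s^{1/4}}\exp\Big(-\frac{s^4}{48}-\frac{\mu s^2}2+\frac{\mathrm{Li}_{3/2}(-e^{-2\pi\mu})}{2\sqrt2\,\pi}\,s\Big)\big(1+O(s^{-1})\big),$$
*where*
$$\log C(\mu)=\frac{\log2}{12}+3\zeta'(-1)+\lim_{\Lambda\to\infty}\Big[\int_\mu^\Lambda\big(\omega_{1/2}'(t)^2+\omega_{3/2}'(t)^2\big)\,dt-\frac{\log\Lambda}8\Big].$$

At the merging point $\mu=0$, the coefficient of $s$ is $-(\sqrt2-1)\zeta(3/2)/(4\pi)$.

## III. Determinantal structure of the counting statistics

### A. General framework

Fix $a$ and write $\mathcal K=\mathcal K_a$. Where $D_a\ne0$, let $A$ solve the Gelfand–Levitan equation
$$A(s,y)=z\mathcal K(s,y)+z\int_0^sA(s,t)\,\mathcal K(t,y)\,dt.\tag{5}$$
Thus $A$ is the resolvent kernel with one argument at the endpoint, and $A(s,s)=-\partial_s\log D_a$. For entire $g$ with the parity of the sector, set
$$(Ug)(s)=g(s)+\int_0^sA(s,y)\,g(y)\,dy .$$
The next lemma is the dressing argument of [15]. We write $M^{\mathsf T}$ for the formal transpose of $M$.

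**Lemma 4.** *Let $M$ be a differential operator with polynomial coefficients that commutes with $x\mapsto-x$ and satisfies $M_x\mathcal K=M_y^{\mathsf T}\mathcal K$. Then $UM=\tilde MU$ for a differential operator $\tilde M$ with the same leading term. For $M=H$,*
$$\tilde H=-\partial_s^2+u,\qquad u=-\tfrac14s^2-2\partial_s^2\log D_a .$$

*Proof.* Integrate by parts in $UMg$. The boundary terms at $0$ vanish by parity. Also, $\partial_s^jUg$ equals $g^{(j)}(s)$, plus a combination of lower derivatives of $g$ at $s$, plus $\int_0^s(\partial_s^jA)\,g$. We can therefore choose the coefficients of $\tilde M$, from the top down, so that
$$(\tilde MU-UM)g=\int_0^sR(s,t)\,g(t)\,dt,\qquad R(s,y)=\tilde M_sA(s,y)-M_y^{\mathsf T}A(s,y).$$
Take $g=z\mathcal K(\cdot,y)$. By (5), the left side is $R(s,y)$. Hence $(1-z\mathcal K)R(s,\cdot)=0$, and $R=0$. For $M=H$, matching the boundary terms gives $u=-s^2/4+2\frac d{ds}A(s,s)$. ∎

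### B. Partial differential equations at zero temperature

**Proposition 5.** *Let $\beta=\infty$ and $0<z\le1$. Put $\sigma=\log D_a$ and $\eta=-\sigma_{s\mu}$. Then, for $s>0$,*
$$2\eta\eta_{ss}-\eta_s^2+(s^2+4\mu+8\sigma_{ss})\,\eta^2=0,\tag{6}$$
$$\eta\eta_{s\mu}-\eta_s\eta_\mu=2\eta\,(\eta^2+\sigma_\mu).\tag{7}$$

In terms of $v=-\sigma_s-s^3/24$, Eq. (6) is the case $\alpha=0$ of the equation found by Ruzza for Bessel determinants [10, Eq. (1.5)].

*Proof.* Let $\psi(s,E)=U\phi_E$, so that $\tilde H\psi=E\psi$, and put $q=\psi(s,\mu)$. The function $r=(1-z\mathcal K)^{-1}\phi_\mu$ on $[0,s]$ satisfies $r(s)=q$. Since $\partial_\mu\mathcal K=w_a(\mu)\,\phi_\mu\otimes\phi_\mu$,
$$\partial_\mu A(s,y)=zw_a(\mu)\,q\,r(y),\qquad\sigma_\mu=-zw_a(\mu)\int_0^sr\,\phi_\mu .$$
Hence $\eta=zw_a(\mu)q^2$, and $q_{ss}=(u-\mu)q$ gives (6).

The same two formulas give $q_\mu=\psi_E-q\sigma_\mu$, where $\psi_E=\partial_E\psi|_{E=\mu}$. The Wronskian identity then yields, where $q\neq0$,
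$$\int_0^sq^2=-q^2\,\partial_s(\psi_E/q)=-q^2\big[(\log|q|)_{s\mu}+\sigma_{s\mu}\big].$$
Multiplying by $-zw_a(\mu)$ gives $\sigma_\mu=\frac12\eta\,(\log\eta)_{s\mu}-\eta^2$, which is (7). ∎

### C. Relation to random matrices

**Proposition 6.** *Fix $s>0$, $\mu\in\mathbb R$, $\beta\in(0,\infty]$ and $z\in\mathbb C$. For large $n$, let $E_1,\dots,E_n$ be the eigenvalues of the Meixner–Pollaczek unitary ensemble, with density proportional to*
$$\prod_{i<j}(E_i-E_j)^2\prod_jw_a(E_j)\,e^{-s^2E_j/(4n)}.$$
*Then $\big\langle\prod_j(1-zf(E_j))\big\rangle\to D_a(s;z)$ as $n\to\infty$.*

At zero temperature, $N_s$ is therefore the limit in law of the total number of eigenvalues below $\mu$ of two independent matrices, one for each $a$.

*Proof.* For small $t>0$, the function $g_t=x^{a-1/2}(\sin t)^{-a}e^{-(x^2/4)\cot t}$ solves $\partial_tg_t=-Hg_t$. Letting $t\to0$ shows that $\hat g_t(E)=c\,e^{-tE}$ with $c>0$ constant.

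Take $t=s^2/(8n)$ and $\ell^2=2\tan t$. Let $\Pi_n$ project onto the span of $g_t,Hg_t,\dots,H^{n-1}g_t$. In the energy variable, this span is $e^{-tE}$ times the polynomials of degree less than $n$. By Andréief's identity, the average equals $\det(1-zF\Pi_nF)$, where $F=f(H)^{1/2}$.

In the position variable, the span is that of the first $n$ Hermite functions of scale $\ell$ in the sector. So $\Pi_n$ is the spectral projection of $x^2-\ell^4\partial_x^2$ onto $[0,4n\ell^2]$. Since $\ell\to0$ and $4n\ell^2\to s^2$, strong resolvent convergence gives $\Pi_n\to\mathbf 1_{[0,s]}$ strongly.

Writing $x$ in ladder operators gives $\|x^{2m}\Pi_n\|\le(4\ell^2)^m(n+m)!/n!$. Hence $\|e^{\Lambda x^2}\Pi_n\|\le(1-4\Lambda\ell^2)^{-n-1}$, which stays bounded for each fixed $\Lambda$. By (1) and (3), $Fe^{-\Lambda x^2}$ is Hilbert–Schmidt for large $\Lambda$. It follows that $F\Pi_n\to F\mathbf 1_{[0,s]}$ in Hilbert–Schmidt norm, and the determinants converge. ∎

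## IV. The hole probability at zero temperature

In this section $\beta=\infty$ and $z=1$.

### A. An exact representation

Write $E=\mu-\kappa^2$ and $W(\kappa)=\pi w_a(\mu-\kappa^2)$. Define
$$\Omega(\kappa)=\exp\Big(\frac1{2\pi}\int_{\mathbb R}\frac{\kappa\,\log W(ik)}{\kappa^2+k^2}\,dk\Big),\qquad\operatorname{Re}\kappa>0 .$$
By (3), $\log[W(\kappa)(1-\kappa^2)^{1-a}]$ is holomorphic near the imaginary axis and is $O(\kappa^{-2})$ in sectors around it. Its Cauchy integral is therefore $O(1/\kappa)$, by contour deformation. The remaining factor $(1-\kappa^2)^{a-1}$ contributes $(1+\kappa)^{a-1}$ to $\Omega$.

By Plemelj's formula, $\Omega$ extends to a zero-free meromorphic function, holomorphic for $\operatorname{Re}\kappa\ge0$, with
$$\Omega(\kappa)\Omega(-\kappa)=W(\kappa),\qquad\Omega(\kappa)=\kappa^{a-1}\big(1+O(1/\kappa)\big)\quad(\operatorname{Re}\kappa\ge0).\tag{8}$$
On the positive axis, dominated convergence gives $\Omega(\kappa)=\kappa^{a-1}(1+\omega_a/\kappa+o(1/\kappa))$.

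Put
$$S_a(\kappa)=\frac{\Omega(\kappa)}{\Omega(-\kappa)}=\frac{\Omega(\kappa)^2}{W(\kappa)}=\frac{W(\kappa)}{\Omega(-\kappa)^2}.$$
Then $S_a(0)=1$. The poles of $S_a$ are simple, and are exactly the poles of $W$ in $\operatorname{Re}\kappa<0$. By (3) and (8), $S_a$ is bounded at infinity in every closed subsector of $|\arg\kappa|>\pi/4$ that avoids the directions $\pm3\pi/4$.

Let $\mathsf e(\zeta)=\sqrt\zeta\,K_0(\zeta)$, with $K_0$ the modified Bessel function. Let $\Gamma$ consist of the two rays $\arg\lambda=\pm3\pi/8$, both oriented outward. Define
$$G_a(x,x')=\frac1{\pi^2}\int_\Gamma\big(S_a(\lambda)-1\big)\,\mathsf e(\lambda x)\,\mathsf e(\lambda x')\,d\lambda,\qquad\tau_a(s)=\det(1+G_a)_{L^2(s,\infty)}.\tag{9}$$
We have $|\mathsf e(\zeta)|\le Ce^{-\operatorname{Re}\zeta}$ for $\operatorname{Re}\zeta\ge0$, and $|S_a-1|\le C|\lambda|$ on $\Gamma$. So the trace norm satisfies
$$\|G_a\|_1\le C\int_\Gamma|S_a(\lambda)-1|\,\frac{e^{-c|\lambda|s}}{|\lambda|}\,|d\lambda|=O(1/s).\tag{10}$$

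**Proposition 7.** *Whenever $\|G_a\|_1<1$,*
$$\partial_s\log D_a=-\frac{s^3}{24}-\frac{\mu s}2+\omega_a-\frac1{8s}+\partial_s\log\tau_a .\tag{11}$$

The proof is in Appendix A.

### B. Large intervals: proof of Theorem 3

Integrating (11) gives
$$\log D_a=\log C_a(\mu)-\frac{s^4}{96}-\frac{\mu s^2}4+\omega_as-\frac{\log s}8+\log\tau_a,\tag{12}$$
with $\log\tau_a=O(1/s)$. By (2),
$$\omega_{1/2}+\omega_{3/2}=-\frac1\pi\int_0^\infty\log\big(1+e^{-2\pi(\mu+k^2)}\big)\,dk=\frac{\mathrm{Li}_{3/2}(-e^{-2\pi\mu})}{2\sqrt2\,\pi}.$$
It remains to find $C=C_{1/2}C_{3/2}$.

The function $\tau_a$ is holomorphic, with the same bound, for $s$ in a narrow sector and $\mu$ near any real point. So (12) may be differentiated. This gives $\eta=s/2-\omega_a'+O(s^{-2})$ and $(\log\eta)_{s\mu}=O(s^{-2})$. Equation (7) then yields $\sigma_\mu=-(s/2-\omega_a')^2+O(1/s)$. Comparing with (12),
$$(\log C_a)'=-(\omega_a')^2 .\tag{13}$$

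Now put $s=t/\sqrt\mu$ and let $\mu\to\infty$. By (3),
$$W(\sqrt\mu\,\lambda)=\mu^{a-1}(1-\lambda^2)^{a-1}\big[1+O\big(\mu^{-2}(1+|\lambda|)^{-4}\big)\big]$$
for $|\lambda|<1/2$ and for $|\arg\lambda\mp\pi/2|<\pi/5$. Hence $|S_a(\sqrt\mu\,\lambda)-1|\le C|\lambda|$ on $\Gamma$, and $\|G_a\|_1=O(1/t)$, uniformly for large $\mu$.

By (1), (3) and dominated convergence, the rescaled IP kernel tends locally uniformly to $\sin(x-y)/[\pi(x-y)]$. The determinant of this kernel on $[-t,t]$ is asymptotic to $2^{1/12}e^{3\zeta'(-1)}t^{-1/4}e^{-t^2/2}$ as $t\to\infty$ [19]. Letting first $\mu$ and then $t$ tend to infinity gives
$$\mu^{1/8}C(\mu)\to2^{1/12}e^{3\zeta'(-1)}.$$
Together with (13), this proves Theorem 3. ∎

### C. Absence of a differential equation: proof of Theorem 1

Suppose that $P$ is differentially algebraic. By (11), so is $h=\partial_s\log(\tau_{1/2}\tau_{3/2})$. For a polynomial $Q(y_0,\dots,y_d)$ with constant coefficients, write $Q[h]=Q(h,h',\dots,h^{(d)})$. We will construct further solutions of the equation for $h$ by rotating the contour in (9), and then compare them across the poles.

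**Step 1. Rotated determinants.** The poles of $S_{1/2}$ and $S_{3/2}$ in the upper half-plane are
$$p_n=-\sqrt{\mu-i\big(n+\tfrac12\big)},\qquad n\ge0 .$$
Each is a pole of exactly one of the two functions. Their arguments lie in $(\pi/2,\pi)$ and tend to $3\pi/4$. Call $\theta\in(\pi/4,\pi)$ *regular* if it differs from $3\pi/4$ and from every $\arg p_n$. The regular directions form an open set. For regular $\theta$, put
$$G_a^\theta(x,x')=\frac2{\pi^2}\int_0^{\infty e^{i\theta}}\big(S_a(\lambda)-1\big)\,\mathsf e(\lambda x)\,\mathsf e(\lambda x')\,d\lambda .$$
We let this kernel act on the half-line $x=s+e^{-i\theta}\xi$, $\xi>0$, with the measure $dx$.

For small $\delta>0$, the $\lambda$-ray can be rotated by up to $2\delta$ in either direction. For each $s$ in
$$\Sigma_\theta=\big\{|\arg s+\theta|<\tfrac\pi2+\delta,\ |s|>R\big\},$$
one such rotation achieves $\operatorname{Re}(\lambda x)\ge c|\lambda|(|s|+\xi)$. As in (10), $G_a^\theta$ is then a holomorphic trace-class function of $s\in\Sigma_\theta$, of norm $O(1/s)$. Set
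$$h_\theta=\partial_s\sum_a\log\det(1+G_a^\theta).$$
The traces of the powers of $G_a^\theta$ depend on the half-line only through the integrals $\int_s^\infty\mathsf e(\lambda x)\,\mathsf e(\lambda'x)\,dx$. We may therefore turn the half-line about $s$ without changing the determinant, as long as these integrands decay.

Let $\mathcal R_\theta$ be the ring of functions that are bounded and holomorphic in $\Sigma_\theta$ for some $\delta$ and $R$. It is closed under differentiation and contains $h_\theta$. We use the following uniqueness property.

> **(W)** If $g\in\mathcal R_\theta$ is $O(e^{-\varepsilon|s|})$ on one ray interior to $\Sigma_\theta$, then $g=0$.

Indeed, apply the two-constants theorem in the regions $\Sigma_\theta\cap\{r/2<|s|<2r\}$. It shows that $g$ is exponentially small in every closed subsector. Watson's uniqueness theorem says that a function exponentially small in a sector of opening greater than $\pi$ vanishes.

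**Step 2. The rotated determinants solve the same equation.** Let $\theta_0=3\pi/8$, and let $\theta\in(\pi/2,\pi)$ be regular. For $s$ near the ray $\arg s=-3\pi/4$, we have $\operatorname{Re}(\lambda s)\ge c|\lambda s|$ for all $\lambda$ between these two directions. Take the radial half-line from $s$ for both operators.

Since $S_a$ is holomorphic at $0$, the difference $G_a^\theta-G_a^{\theta_0}$ is an integral over a contour that stays away from $0$. Its trace norm is exponentially small. Hence $h_\theta-h_{\theta_0}$ and all its derivatives are exponentially small on the ray $\arg s=-3\pi/4$. The same argument, with the directions $\pm\theta_0$, applies to $h-h_{\theta_0}$ on the positive axis.

By (W), $Q[h]=0$ implies $Q[h_{\theta_0}]=0$. This in turn implies $Q[h_\theta]=0$ for all regular $\theta\in(\pi/2,\pi)$.

Choose $Q\ne0$ of minimal total degree with $Q[h_{\theta_0}]=0$, and put $Q_j=\partial Q/\partial y_j$. By minimality, the functions $Q_j[h_{\theta_0}]$ are not all zero. By (W), $\mathcal N(s)=\max_j|Q_j[h_{\theta_0}](s)|$ is not exponentially small on the ray $\arg s=-3\pi/4$. So there are points $s_l\to\infty$ on this ray with $\mathcal N(s_l)=e^{-o(|s_l|)}$. Along a subsequence,
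$$\frac{Q_j[h_\theta](s_l)}{\mathcal N(s_l)}\longrightarrow c_j,\qquad(c_0,\dots,c_d)\ne0,\tag{14}$$
for $\theta=\theta_0$. Since the differences are exponentially small, (14) holds with the same $c_j$ for every regular $\theta\in(\pi/2,\pi)$.

**Step 3. Crossing a pole.** Call a pole $p=p_n$ *primitive* if it is not a sum of two or more poles on its own ray, repetitions allowed. We claim that every primitive pole satisfies
$$\sum_{j=0}^dc_j(-2p)^j=0.\tag{15}$$

Let $\vartheta=\arg p$. Let $\mathcal P$ be the finite set of poles $q$ on this ray with $|q|\le|p|$. Choose $\rho>|p|$ smaller than the modulus of every other pole on the ray. Choose regular directions $\theta<\vartheta<\theta'$ in $(\pi/2,\pi)$, so close together that $\rho\cos(\theta'-\theta)>|p|$ and that all poles between them have argument $\vartheta$. This is possible because for $\mu\ne0$ each $\arg p_n$ is isolated, while for $\mu=0$ they all coincide.

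The residue theorem gives
$$G_a^{\theta'}(x,x')=G_a^\theta(x,x')+\sum_{q\in\mathcal P}r_{a,q}\,\mathsf e(qx)\,\mathsf e(qx')+\text{remainder},\qquad r_{a,q}=-\frac{4i}\pi\operatorname*{Res}_qS_a .$$
The remainder is an integral over the arc $|\lambda|=\rho$ and over the parts $|\lambda|>\rho$ of the two rays. Use the half-line $s+e^{-i\theta}\mathbb R_+$, with $s$ in a narrow sector around $\arg s=-\vartheta$. The remainder then has trace norm $O(e^{-(2|p|+\varepsilon)|s|})$ for some $\varepsilon>0$.

On this half-line, put $e_q(x)=e^{qs}\mathsf e(qx)$. Throughout $\Sigma_\theta$,
$$e_q=\sqrt{\pi/2}\;\exp(-qe^{-i\theta}\xi)\,\big(1+O(1/s)\big),$$
so $e_q$ is a bounded holomorphic function of $s$ with values in $L^2$. Therefore
$$\sum_a\log\det\Big(1+G_a^\theta+\sum_{q\in\mathcal P}X_q\,r_{a,q}\,e_q\otimes e_q\Big)$$
is bounded and holomorphic for $s\in\Sigma_\theta$ and $X$ in a small polydisc. Its Taylor coefficients in $X$ lie in $\mathcal R_\theta$. As $s\to\infty$, the coefficient of $X_p$ tends to $\frac\pi{4p}\sum_ar_{a,p}$, which is nonzero.

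Substitute $X_q=e^{-2qs}$ and differentiate in $s$. Let $\mathcal M$ be the finite set of nonempty sums of elements of $\mathcal P$ that have modulus at most $|p|$. After decreasing $\varepsilon$, we obtain near the ray $\arg s=-\vartheta$
$$h_{\theta'}=h_\theta+\sum_{m\in\mathcal M}g_m\,e^{-2ms}+O\big(e^{-(2|p|+\varepsilon)|s|}\big),\qquad g_m\in\mathcal R_\theta .$$
Since $p$ is primitive, $g_p$ tends to a nonzero constant. The expansion may be differentiated, by Cauchy's estimates. Inserting it in $Q[h_{\theta'}]=0$ and using $Q[h_\theta]=0$ gives
$$\sum_{m\in\mathcal M}b_m\,e^{-2ms}=O\big(e^{-(2|p|+\varepsilon)|s|}\big),\qquad b_m\in\mathcal R_\theta .$$

The elements of $\mathcal M$ lie on one ray, so their moduli are distinct. Take them in increasing order. Each $b_m$ in turn is exponentially small on $\arg s=-\vartheta$, and so vanishes in all of $\Sigma_\theta$ by (W).

Because $p$ is primitive, only terms linear in $g_p$ contribute to $b_p$. Thus
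$$0=b_p=\sum_jQ_j[h_\theta]\,(\partial_s-2p)^jg_p .$$
Evaluate this at $s_l$ and divide by $\mathcal N(s_l)$. The derivatives of $g_p$ tend to zero, so (14) gives (15).

**Step 4. There are infinitely many primitive poles.** If $\mu\ne0$, the arguments of the $p_n$ are distinct, so every pole is primitive. If $\mu=0$, then $p_n=2^{-1/2}e^{3\pi i/4}\sqrt{2n+1}$. This pole is primitive whenever $2n+1$ is prime, because the square root of a prime does not lie in the field generated by the square roots of smaller positive integers.

In both cases the nonzero polynomial in (15) has infinitely many roots. This contradiction proves Theorem 1. ∎

## V. Counting statistics at finite temperature

### A. Rational temperatures: proof of Theorem 2(i)

The ladder operator $b=(x/2-i\partial_x)^2$ commutes with parity and satisfies $Hb=b(H-2i)$. Comparing leading terms at $x=0$ gives
$$b\,\phi_E=(E-ia)\,\phi_{E-2i},\qquad b^{\mathsf T}\phi_E=(E+ia)\,\phi_{E+2i}.$$

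For $\beta=\pi p/n$ we have $f(E+2in)=f(E)$. In the strip $0\le\operatorname{Im}E\le2n$, $f$ has $p$ simple poles. Let $r(E)$ be the monic polynomial with these roots, and put $M=b^n\,r(H)$. This operator has order $N$ and a constant leading coefficient. Moreover,
$$M_x\mathcal K=\int_{\mathbb R}f(E)\,r(E)\,w_a(E)\prod_{j=0}^{n-1}(E-ia-2ij)\;\phi_{E-2in}(x)\,\phi_E(y)\,dE .$$
The product cancels the poles of $w_a$ in the strip, and $r$ cancels those of $f$. We may therefore replace $E$ by $E+2in$. By (2), the result is
$$\int_{\mathbb R}f(E)\,r(E+2in)\,w_a(E)\prod_{j=0}^{n-1}(E+ia+2ij)\;\phi_E(x)\,\phi_{E+2in}(y)\,dE=M_y^{\mathsf T}\mathcal K .$$

Lemma 4 now gives
$$\tilde M\tilde H=(\tilde H+2in)\tilde M\tag{16}$$
on the range of $U$. That range is an infinite-dimensional space of analytic functions, so (16) is an identity of differential operators.

We factor $\tilde M$ as in [16]. On a small disc, its kernel is finite-dimensional and is invariant under $\tilde H$. Take an eigenfunction $y$ in this kernel, with eigenvalue $\lambda_1$, and put $v_1=y'/y$. Then $\partial_s-v_1$ is a right factor of $\tilde M$, and it intertwines $\tilde H$ with $-\partial_s^2+u-2v_1'$. The quotient intertwines this new operator with $\tilde H+2in$.

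After $N$ such steps we have potentials $u_1=u,\dots,u_{N+1}=u+2in$ with
$$u_j=v_j'+v_j^2+\lambda_j,\qquad u_{j+1}=-v_j'+v_j^2+\lambda_j .$$
These relations give (4). They also give $\sum_jv_j'=-in$, so $\sum_jv_j\not\equiv0$.

It remains to check that the chain has finite order. From $u_j+u_{j+1}=2(v_j^2+\lambda_j)$ we get
$$v_j'\in(-1)^{j-1}u+\mathbb C[v_1,\dots,v_N].$$
Since $N$ is even, the same relations show that $\sum_j(-1)^jv_j^2$ is constant. Differentiating this sum gives $u\sum_jv_j\in\mathbb C[v_1,\dots,v_N]$. Hence the field $\mathbb C(v_1,\dots,v_N)$ contains $u$ and is closed under differentiation. So $u$, $D_a$ and $D$ are differentially algebraic. ∎

### B. Other temperatures: proof of Theorem 2(ii) and (iii)

Define the moments $m_{a,k}(\mu)=\int_{\mathbb R}E^kf(E)\,w_a(E)\,dE$. They are real-analytic in $\mu$.

**Lemma 8.** *If $\beta\in(0,\infty]\setminus\pi\mathbb Q$, the functions $m_{a,k}$, with $a\in\{\frac12,\frac32\}$ and $k\ge0$, are algebraically independent over $\mathbb C$.*

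The proof is in Appendix B.

There are countably many nonzero polynomials over $\mathbb Q(z)$. Each, evaluated on the moments, has at most countably many zeros in $\mu$. So outside a countable set of $\mu$, the numbers $m_{a,k}(\mu)$ are algebraically independent over $\mathbb Q(z)$.

The coefficient of $x^{2j+a-1/2}$ in $\phi_E$ is a polynomial in $E$ of degree $j$ with rational coefficients. Its leading coefficient is $(-1)^j/(2j+a-\frac12)!$. Expand
$$\log D=-\sum_a\sum_{l\ge1}\frac{z^l}l\operatorname{Tr}\mathcal K_a^l$$
at $s=0$. A product $\prod_im_{a_i,k_i}$ occurs only at order $\sum_i(2k_i+2a_i)$ or higher. The coefficient of $s^{2k+1}$ is therefore
$$\frac{(-1)^{k+1}z}{2k+1}\sum_{i+j=k}\frac{m_{1/2,k}}{(2i)!\,(2j)!}\;+\;\big(\text{a polynomial over }\mathbb Q[z]\text{ in the }m_{a,j},\ j<k\big).$$
For the above $\mu$, these coefficients generate a field of infinite transcendence degree over $\mathbb Q$.

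By Hurwitz's recurrence [13], the coefficients of a differentially algebraic power series over $\mathbb C$ lie in a finitely generated extension of $\mathbb Q$. This proves (ii).

For (iii), fix $\mu$ and $d$. The function $P$ satisfies an autonomous equation of order and degree at most $d$ exactly when the monomials of degree at most $d$ in $P,\dots,P^{(d)}$ have identically vanishing Wronskian. By Theorem 1, this Wronskian is nonzero at some point $s_0$ when $\beta=\infty$. Its value at $s_0$ is real-analytic in $\beta\in(0,\infty)$ and converges to the zero-temperature value as $\beta\to\infty$. It therefore has at most countably many zeros. Taking the union over $d$ proves (iii). ∎

## VI. Discussion and conclusion

The counting statistics at the merging point share two features with the classical universality classes. They are limits of random matrix statistics, and at zero temperature they obey closed nonlinear equations in the endpoint and the Fermi energy. For a constant or linear potential, a scaling or translation symmetry reduces such equations to Painlevé equations. Theorem 1 shows that no reduction of finite order exists for the hole probability of the inverted parabola.

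We have taken the IP kernel as the starting point, and have not studied the convergence of finite traps to it. All our results concern centered intervals. We do not know whether the countable exceptional set in Theorem 2(ii) is always empty; Theorem 1 shows that it is when $\beta=\infty$ and $z=1$.

Section IV C uses little beyond the meromorphic continuation of the spectral density, its growth, and its infinitely many primitive poles. It would be interesting to know whether every potential with infinitely many resonances has a differentially transcendental hole probability.

## Appendix A: Proof of Proposition 7

We solve the Marchenko equation for $G_a$, build from it the solution of (5), and compare two expansions as $\kappa\to+\infty$. We drop the index $a$ from $G$, $S$ and $\mathcal K$.

**1. The Marchenko equation.** Put $y_\kappa(x)=\sqrt x\,K_0(\kappa x)$ and $j_\kappa(x)=\sqrt x\,I_0(\kappa x)$. Both solve $y''=(\kappa^2-\frac1{4x^2})y$, and
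$$y_\kappa j_\kappa'-y_\kappa'j_\kappa=1,\qquad y_{\kappa e^{\mp i\pi}}=y_\kappa\pm i\pi j_\kappa .\tag{A1}$$
With $d\varpi=\pi^{-2}(S(\lambda)-1)\lambda\,d\lambda$, we have $G=\int_\Gamma y_\lambda\otimes y_\lambda\,d\varpi$.

Let $B=-(1+G)^{-1}G(\cdot,s)\in L^2(s,\infty)$, so that $B(s)=\partial_s\log\tau_a$. Define
$$Y(\kappa)=y_\kappa(s)+\int_s^\infty B\,y_\kappa\,dx,\qquad\operatorname{Re}\kappa>0 .$$
This function is holomorphic. In closed subsectors it is $O(1/\kappa)$ at $0$ and exponentially small at infinity. The equation for $B$ reads $B(x)=-\int_\Gamma Y(\lambda)\,y_\lambda(x)\,d\varpi$.

Evaluating $\int_s^\infty y_\lambda y_\kappa$ as a Wronskian gives, off $\Gamma$,
$$Y(\kappa)=(1+\alpha)\,y_\kappa(s)-\gamma\,y_\kappa'(s),$$
where
$$\alpha(\kappa)=\int_\Gamma\frac{Y(\lambda)\,y_\lambda'(s)}{\lambda^2-\kappa^2}\,d\varpi,\qquad\gamma(\kappa)=\int_\Gamma\frac{Y(\lambda)\,y_\lambda(s)}{\lambda^2-\kappa^2}\,d\varpi .$$
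This formula extends $Y$ to the imaginary axis, away from $0$. Rotating $\Gamma$ slightly away from $\kappa$ gives, uniformly in $\arg\kappa$,
$$\alpha,\gamma=O(\log^2|\kappa|)\quad(\kappa\to0),\qquad\alpha=O(\kappa^{-2}),\quad\gamma=B(s)\,\kappa^{-2}+O(\kappa^{-4})\quad(\kappa\to\infty).\tag{A2}$$

**2. An entire function.** Let $J(\kappa)=(1+\alpha)\,j_\kappa(s)-\gamma\,j_\kappa'(s)$. By Plemelj's formula and (A1), $J$ increases by $(S-1)Y/(i\pi)$ when $\kappa$ crosses either ray of $\Gamma$ counterclockwise.

The rays divide the right half-plane into an upper, a middle and a lower sector. Put $\epsilon=1,0,-1$ in these sectors respectively, and set
$$\Psi(\kappa)=\frac{\sqrt{\pi/2}}{\Omega(\kappa)}\Big[J(\kappa)+\epsilon\,\frac{1-S(\kappa)}{i\pi}\,Y(\kappa)\Big].$$
Then $\Psi$ has no jump on $\Gamma$.

For $\kappa=ik$ with $k>0$, we have $J(-\kappa)=J(\kappa)$ and $Y(-\kappa)=Y(\kappa)+i\pi J(\kappa)$. Together with $S(-\kappa)=1/S(\kappa)$, these give
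$$\Psi(\kappa)=\Psi(-\kappa)=\sqrt{\frac\pi2}\;\frac{\Omega(-\kappa)Y(-\kappa)-\Omega(\kappa)Y(\kappa)}{i\pi\,W(\kappa)}.\tag{A3}$$
So $\Psi$ extends to an even holomorphic function on $\mathbb C\setminus\{0\}$. By (A2) it grows at most like a power of $\log|\kappa|$ at $0$. It is therefore entire.

**3. Growth.** Let $c_\kappa(x)=\cosh\kappa x$ for $a=\frac12$, and $c_\kappa(x)=\kappa^{-1}\sinh\kappa x$ for $a=\frac32$. In the upper and lower sectors,
$$\Psi=\frac{\sqrt{\pi/2}}{\epsilon i\pi}\Big[\frac{Y+\epsilon i\pi J}{\Omega(\kappa)}-\frac Y{\Omega(-\kappa)}\Big],$$
and $\Omega(-\kappa)=(\kappa e^{-\epsilon i\pi})^{a-1}(1+O(1/\kappa))$ by (3) and (8). The asymptotics of the Bessel functions, with (A1) and (A2), give in all three sectors
$$\Psi(\kappa)=c_\kappa(s)+O\big(|\kappa|^{-a-1/2}e^{s\operatorname{Re}\kappa}\big).$$
By the Paley–Wiener theorem, $\Psi(\kappa)-c_\kappa(s)=\int_0^sg_0(t)\,c_\kappa(t)\,dt$ for some $g_0\in L^2(0,s)$.

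The transformation operator of Sturm–Liouville theory [20] writes $c_\kappa(x)=\phi_E(x)+\int_0^xT(x,t)\,\phi_E(t)\,dt$, with a continuous kernel $T$ independent of $\kappa$. Hence
$$\Psi=\phi_E(s)+\int_0^s\tilde A(t)\,\phi_E(t)\,dt,\qquad\tilde A\in L^2(0,s).\tag{A4}$$

**4. Identification of $\tilde A$.** Let $g\in C_c^\infty(0,s)$. Then $\hat g$ is even and entire in $\kappa$. For every $n$, it is $O(|\kappa|^{-n}e^{s\operatorname{Re}\kappa})$ in $\operatorname{Re}\kappa\ge0$.

By (A3), $\int_\mu^\infty\hat g\,\Psi\,w_a\,dE$ is a constant multiple of $\int_{i\mathbb R}\hat g\,\Omega Y\,\kappa\,d\kappa$. The function $\Omega Y$ is holomorphic in the right half-plane and is $O(e^{-s\operatorname{Re}\kappa})$ at infinity. Closing the contour to the right shows that the integral vanishes.

The eigenfunction expansion gives $\int_\mu^\infty\hat g\,\phi_E(t)\,w_a\,dE=g(t)-(\mathcal Kg)(t)$. Inserting (A4), we find
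$$-(\mathcal Kg)(s)+\int_0^s\tilde A\,(g-\mathcal Kg)\,dt=0 .$$
Since $g$ is arbitrary, this is Eq. (5) with $z=1$. Thus $\tilde A=A(s,\cdot)$.

**5. Comparison.** Let $\kappa\to+\infty$. The standard expansion of $\phi_E$, inserted in (A4), gives
$$\Psi=\tfrac12\kappa^{1/2-a}e^{\kappa s}\Big[1+\frac1\kappa\Big(A(s,s)-\frac12\int_0^s\Big(\frac{x^2}4+\mu\Big)dx\Big)+o(1/\kappa)\Big].$$
On the other hand, $\Psi=\sqrt{\pi/2}\,J/\Omega$ on the positive axis. The expansions of $I_0$ and $\Omega$, with (A2), give
$$\Psi=\tfrac12\kappa^{1/2-a}e^{\kappa s}\Big[1+\frac1\kappa\Big(\frac1{8s}-B(s)-\omega_a\Big)+o(1/\kappa)\Big].$$
Since $A(s,s)=-\partial_s\log D_a$ and $B(s)=\partial_s\log\tau_a$, equating the two expressions proves (11). ∎

## Appendix B: Proof of Lemma 8

Let $\mathbf m=(m_{a,k})$ collect the $2n$ moments with $k<n$. Suppose that $R(\mathbf m(\mu))=0$ identically, for a nonzero polynomial $R$.

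**Zero temperature.** Here $m_{a,k}'=\mu^kw_a(\mu)$. Continuing $\mu$ around the pole $E_j=i(a+2j)$ adds a nonzero multiple of $(E_j^k)_{k<n}$ to the moments of sector $a$. It leaves the other sector unchanged. For $j<n$ and both values of $a$, these $2n$ vectors form a basis of $\mathbb C^{2n}$. So $R$ vanishes on a translate of their integer span, which forces $R=0$.

**Positive temperature.** Put $\Delta=2\pi i/\beta$, so that $\Delta\notin i\mathbb Q$. The poles of $w_a$ lie on the imaginary axis. Hence the moments continue holomorphically to $\operatorname{Re}\mu>0$, with the contour deformed to pass through $E=\mu$. Replacing $\mu$ by $\mu+\Delta$ leaves $f$ unchanged and moves the contour across one of its poles. Therefore
$$m_{a,k}(\mu+\Delta)-m_{a,k}(\mu)=\Delta\,\big(\mu+\tfrac\Delta2\big)^k\,w_a\big(\mu+\tfrac\Delta2\big).\tag{B1}$$

Let $\mathbb F=\mathbb C(\mu,e^{2\pi\mu})$, $\mu_j=\mu+(j+\frac12)\Delta$ and $x_j=w_{1/2}(\mu_j)$. By (2), $w_{3/2}(\mu_j)=t_j/x_j$ with $0\ne t_j\in\mathbb F$.

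*The $x_j$ are algebraically independent over $\mathbb F$.* This is an argument of Hölder's type. The shift $\mu\mapsto\mu+2i$ preserves $\mathbb F$ and multiplies $x_j$ by
$$\rho_j=\frac{\mu_j+i/2}{\mu_j+3i/2}.$$
Take a Laurent relation among the $x_j$ with the fewest monomials, normalized so that one term is $1$. Shift it and subtract. By minimality, any other term $c\prod_jx_j^{n_j}$ satisfies
$$\prod_j\rho_j^{n_j}=\frac{c(\mu)}{c(\mu+2i)} .$$
Regard both sides as rational functions of $\mu$ over $\mathbb C(e^{2\pi\mu})$. The orders of the right side sum to zero over each coset of $2i\mathbb Z$. The zeros and poles of the $\rho_j$ lie in pairwise distinct cosets, because $\Delta\notin i\mathbb Q$. So all $n_j$ vanish, a contradiction.

*The relation $R$ contradicts this independence.* Split the indices $j\ge0$ into consecutive blocks $I_0,I_1,\dots$ of length $2n$. By (B1),
$$\mathbf m\big(\mu+2n(l+1)\Delta\big)=\mathbf m(\mu+2nl\Delta)+\Delta\,\Phi_l(x),$$
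where
$$\Phi_l(X)=\Big(\sum_{j\in I_l}\mu_j^kX_j,\ \sum_{j\in I_l}\mu_j^k\,t_jX_j^{-1}\Big)_{k<n}.$$
The Jacobian of $\Phi_l$ is nonzero. Indeed, its Laplace expansion consists of distinct monomials in the $t_jX_j^{-2}$, each multiplied by two nonzero Vandermonde determinants. Hence $R(\mathbf c+\Delta\Phi_l(X))$ is a nonzero Laurent polynomial for every vector $\mathbf c$ over any extension of $\mathbb F$.

Take $\mathbf c=\mathbf m(\mu+2nl\Delta)$. This polynomial vanishes at $X=x$. So the $x_j$ with $j\in I_l$ are algebraically dependent over the field generated by $\mathbb F$, $\mathbf m(\mu)$ and the earlier blocks.

The field generated by $\mathbf m(\mu)$ and the first $L$ blocks thus has transcendence degree at most $2n+L(2n-1)$ over $\mathbb F$. It contains $2nL$ algebraically independent elements. This is impossible for $L>2n$. ∎
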